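# Sensor Selection for Convex Bounded Uncertainty Models with Unknown Sensor Locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Isler and Bajcsy showed that a constant number of sensors can compete with an entire network, provided that the measurements are convex and the sensor locations are known. We remove the second assumption. Each of $n$ nodes, sensor or target, now has an unknown state in $\mathbb{R}^d$, so the uncertainty region has dimension $D=dn$. For general convex measurements, keeping $O(D)$ of them loses a factor of order $\sqrt D$ per dimension. We show that this loss disappears when the measurements are local. First, if each measurement is a convex constraint on at most $q$ coordinates and the joint region has finite positive volume, then $2D$ measurements determine that volume within a factor $C(q)^D$. Second, if each measurement is a centrally symmetric polyhedral constraint on two nodes, with a common center, then for fixed $d$, $k$ and $\varepsilon$ a polynomial-time algorithm selects $n^{1+1/k+o(1)}$ measurements whose region lies in a $(2k-1+\varepsilon)$-fold dilate of the full region. This extends the size–stretch tradeoff of graph spanners from scalar differences to arbitrary two-sided linear constraints on pairs of nodes. The exponent is optimal for $k=1,2,3,5$, and for all $k$ under Erdős's girth conjecture.

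**Note to Practitioners**

A network that localizes itself while tracking targets may have quadratically many measurements available. We ask how many are needed when only error bounds are known. For convex measurements, each involving a few nodes, an average of $2d$ per node preserves the joint uncertainty up to a constant factor per node. For linear (or linearized) pairwise measurements with symmetric error bounds, a somewhat larger set, chosen before any reading is taken, preserves the worst-case accuracy of every node up to a small factor. No favorable geometry is assumed. The guarantees are asymptotic and the hidden constants are large.

**Index Terms**

Sensor selection, cooperative localization, bounded uncertainty, quantitative Helly theorems, spanners

## I. INTRODUCTION

This paper studies how many measurements a network needs when the positions of its own sensors are among the unknowns. In the bounded uncertainty model, a measurement is a set that contains the true state, and measurements are combined by intersection. Every measurement costs energy and bandwidth. One therefore looks for a few whose intersection is not much larger than the intersection of all.

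For one target in the plane and convex polygonal measurements, Isler and Bajcsy [1] proved that six sensors give at most twice the area given by the whole network. Isler and Magdon-Ismail [2] reduced six to four and treated every fixed dimension, and Tokekar and Isler [3] studied placement and selection for bearing sensors. The analysis in [1] takes the sensor locations as exact and leaves network-wide localization errors as an open direction.

Such errors change the problem. If sensors are located by measuring one another, the uncertainty of a target depends on measurements taken far away from it. The feasible set is then a region in the joint state space of all $n$ nodes, as in the work of Taylor and Spletzer [4], and its dimension $D=dn$ grows with the network. Selection in this setting has been studied with covariance criteria [5], [6], which do not address worst-case errors.

General convexity gives only weak guarantees here. The quantitative Helly theorem of Bárány, Katchalski and Pach [7] says that $2D$ convex sets determine the volume of an intersection up to a factor depending on $D$. After improvements by Naszódi [8] and Brazitikos [9], the sharp order $(C\sqrt D)^D$ was obtained by Friedland [10] with $O(D)$ sets and by Chang [11] with $2D$ sets. For constraints on boundedly many coordinates, one can combine their methods with the volume estimate of Carl–Pajor and Gluskin [12], [13] to get $(C\sqrt{\log D})^D$. The loss per node is still unbounded. If we ask for containment in a dilate, the general guarantee for symmetric bodies and polynomially many constraints is about $\sqrt D$ [14].

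Much more is possible for constraints of the form $|y_i-y_j|\le w_{ij}$ on scalar states. There, selection is the construction of a graph spanner, and $O(n^{1+1/k})$ constraints give the factor $2k-1$ [15]. The proof uses the fact that the constraints around a cycle are linearly dependent. This already fails for linearized range measurements in the plane. For vector-valued states, sparsification has been developed for sums of squares [16], where the retained measurements may be reweighted. A bounded-error measurement cannot be reweighted.

We prove two results.

* **Joint uncertainty (Theorem 7).** Suppose that each measurement is a closed convex constraint on at most $q$ coordinates and that their intersection has finite positive volume. Then some $2D$ measurements give at most $C(q)^D$ times that volume. Thus the conclusion of [1] holds per node, however large the network is.
* **Uncertainty in every direction (Theorem 9).** Suppose that the measurements are pairwise, polyhedral and symmetric about a common point. For fixed $d,k,\varepsilon$, a greedy algorithm finds $n^{1+1/k+o(1)}$ of them that enlarge the region by a factor of at most $2k-1+\varepsilon$ in every direction.

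Neither bound depends on the geometry of the network or the accuracies of its sensors. To our knowledge, both are the first guarantees in their settings whose loss factor, per dimension or per direction, is independent of $n$.

Several earlier ideas enter the proofs. Our scaling lemma is related to the row reweighting of Cohen et al. [17] and, more closely, to the work of Chen, Khanna and Li [18], who regularize a matrix-weighted graph by scaling down a few edges. The eigenvalue count in Lemma 5 follows the rank bounds for design matrices [19], [20]. In Lemma 8 we pass to a subgraph of maximum normalized density, as in Tomon [21].

Section II contains the model and the two theorems. Section III applies the second theorem to selection before the readings are known. Section IV examines its assumptions.

**Notation**

For a finite set $A$ of vectors, $\operatorname{aconv}A$ is the convex hull of $A\cup(-A)\cup\{0\}$. We write $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. We often use the standard packing bound: in a seminormed space of dimension $j$, a ball of radius $R$ contains at most $(1+2R/\zeta)^j$ points at pairwise distances greater than $\zeta$. In particular, it has a $\zeta$-net of at most that size.

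## II. THE NETWORK SENSOR SELECTION PROBLEM

### A. Utility model

The state of the network is a point of $(\mathbb{R}^d)^n=\mathbb{R}^D$. The state of a node may include position, orientation and calibration parameters. We are given a finite set $S$ of measurements, and each $s\in S$ is a closed convex set $\mu_s\subseteq\mathbb{R}^D$. Prior information about a node also counts as a measurement. For $S'\subseteq S$, let $\mu(S')=\bigcap_{s\in S'}\mu_s$.

**Definition 1:** A measurement is *$q$-local* if membership in $\mu_s$ depends on at most $q$ coordinates. It is *pairwise and symmetric about $x$* if
$$\mu_s=\{y: |\langle a,y-x\rangle|\le 1 \text{ for all } a\in A_s\},$$
where $A_s$ is a finite set of vectors supported on the coordinates of the same two nodes.

For example, suppose that a camera with known orientation and unknown position $y_i$ observes node $j$. It confines $y_j-y_i$ to a convex cone, which is a $2d$-local measurement. Symmetric measurements are discussed in Section III.

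We use two measures of quality. The first is $\operatorname{vol}\mu(S')$, the counterpart of the area used in [1]. The second is the following.

**Definition 2:** A set $S'\subseteq S$ has *stretch* at most $\tau$ about $x\in\mu(S)$ if $\mu(S')-x\subseteq\tau(\mu(S)-x)$.

### B. A scaling lemma

The difficulty in both theorems is cancellation. The normal of a constraint is a sum of components, one at each node involved. In the norm that matters, the sum may be small while the components are arbitrarily large. We begin by choosing a suitable scale at each node.

**Definition 3:** An *$r$-system* in a real vector space $X$ consists of finite-dimensional subspaces $V_1,\dots,V_n$, indexed by *nodes*, and a finite set of *edges*. Each edge $e$ has $r$ distinct nodes and a component $u_{e,i}\in V_i$ at each node $i\in e$. Its vector is $a_e=\sum_{i\in e}u_{e,i}$. The subspaces may overlap, repeat or be zero, and different edges may have the same nodes.

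**Lemma 4:** Consider an $r$-system with $r\ge2$ and $\sum_i\dim V_i\le N$. Fix an inner product on each $V_i$, and let $\kappa>0$. There are positive definite operators $Q_i$ on $V_i$ and weights $\theta_e\in[0,1]$ with the following properties. Put
$$|y|_i^2=\langle y,Q_iy\rangle,\qquad \ell_e^2=\sum_{i\in e}|u_{e,i}|_i^2,\qquad \bar u_{e,i}=\frac{u_{e,i}}{\max(1,\ell_e)},$$
and call $e$ *long* if $\ell_e>1$ and *short* otherwise. Then:

(i) $I+\sum_{e\ni i}\theta_e\,\bar u_{e,i}\bar u_{e,i}^T=\kappa Q_i^{-1}$ for every node $i$;

(ii) $\sum_{e\ni i,j}\theta_e\le1$ for all $i\ne j$, and $\sum_e\theta_e\le\kappa N$;

(iii) there is a list of at most $\binom r2\kappa N$ pairs of nodes such that every long edge contains a listed pair.

**Proof:** Give weight zero to edges whose components all vanish, and ignore them. Let $\Theta$ be the polytope of nonnegative weights with $\sum_{e\ni i,j}\theta_e\le1$ for all $i\neq j$. Define
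$$F(Q,\theta)=\sum_e\theta_e\log\ell_e^2+\sum_i(\operatorname{tr}Q_i-\kappa\log\det Q_i).$$
The function $\max_{\theta\in\Theta}F(Q,\theta)$ is continuous and at least $F(Q,0)$. The latter tends to infinity if an eigenvalue of some $Q_i$ tends to zero or infinity. Hence the function has a minimizer $Q$.

It is also the maximum of finitely many smooth functions, one for each vertex of $\Theta$. At the minimizer, zero lies in the convex hull of the gradients of those attaining the maximum, since otherwise some direction would decrease them all. As $F$ is affine in $\theta$, there is a $\theta\in\Theta$ that maximizes $F(Q,\cdot)$ and satisfies $\nabla_QF(Q,\theta)=0$. That is,
$$I+\sum_{e\ni i}\theta_e\,u_{e,i}u_{e,i}^T/\ell_e^2=\kappa Q_i^{-1}.$$

Maximality of $\theta$ forces $\theta_e=0$ when $\ell_e<1$, which gives (i). Multiplying by $Q_i$, taking traces and summing over $i$ gives $\sum_i\operatorname{tr}Q_i+\sum_e\theta_e\le\kappa N$, and hence (ii).

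Finally, list the pairs whose constraint in $\Theta$ is tight. There are at most $\binom r2\sum_e\theta_e$ of them. If a long edge contained no listed pair, we could increase its weight and thereby increase $F$. ∎

### C. Selecting $2d$ measurements per node

For a finite set $A$ in a Euclidean space $X$ and a standard Gaussian vector $g$ in $X$, define
$$\psi(A)=-\log\Pr\big[\,|\langle a,g\rangle|\le1\text{ for all }a\in A\,\big].$$
This value is unchanged if $X$ is replaced by a subspace containing $A$. The Gaussian correlation inequality gives the following.

**Property 1 ([22]):** $\psi(A\cup B)\le\psi(A)+\psi(B)$.

We need two further estimates. Suppose that $\dim X\le h$. Shrinking a set by a factor $t\ge1$ divides its Gaussian measure by at most $t^h$. Therefore
$$A\subseteq t\operatorname{aconv}B\quad\Longrightarrow\quad\psi(A)\le\psi(B)+h\log t.\tag{1}$$

A single vector satisfies $\psi(\{y\})\le2\|y\|^2$. For $\|y\|^2\le1/2$, this follows from Chebyshev's inequality. For longer vectors, (1) applied on a line gives $\psi(\{y\})\le1+\frac12\log(2\|y\|^2)\le2\|y\|^2$. Now let $M\ge1$. Applying Property 1 to $Y/\sqrt M$ and then using (1), we get
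$$\sum_{y\in Y}\|y\|^2\le Mh\quad\Longrightarrow\quad\psi(Y)\le2h+\tfrac h2\log M.\tag{2}$$

The next lemma is the main step toward Theorem 7. Its bound does not involve the number of edges.

**Lemma 5:** Let $0<h\le N$ be real numbers. Consider an $r$-system in a Euclidean space $X$ with $\dim X\le h$, $\dim V_i\le d$, $\sum_i\dim V_i\le N$ and $\|a_e\|\le1$ for all $e$. Then $A=\{a_e\}$ satisfies
$$\psi(A)\le c(r,d)\,h\log(2N/h).$$

**Proof:** We use induction on $r$, for all $d$ at once. Put $\lambda=\log(2N/h)\ge\log2$. Implied constants depend only on $r$ and $d$.

If $r=1$, let $Y$ be a union of orthonormal bases of the $V_i$. Then $A\subseteq\sqrt d\operatorname{aconv}Y$, and the claim follows from (1) and (2).

Let $r\ge2$. For fixed $r,d,N$, let $f(h)$ be the supremum of $\psi(A)$ over the systems in the statement. Clearly $f(h)=0$ for $h<1$. We will show that
$$f(h)\le f(h/2)+O(h\lambda).\tag{3}$$
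This suffices, because $\sum_{j\ge0}2^{-j}h(\lambda+j\log2)\le4h\lambda$. Apply Lemma 4 with the inner products inherited from $X$ and with $\kappa=8N/h$.

*Long edges.* For each listed pair $\{i,j\}$, add a node with subspace $V_i+V_j$. In each long edge, merge the two components of one listed pair. The long edges now form an $(r-1)$-system. Its subspaces have dimension at most $2d$ and total dimension at most $N'=N+r^2d\kappa N$. Since $\log(2N'/h)=O(\lambda)$, induction gives $\psi(A_{\rm long})=O(h\lambda)$.

*Short edges.* Let $W$ be the external orthogonal direct sum of the original spaces $V_i$, and let $Q=\bigoplus_i Q_i$. Define $T:W\to X$ by $T(y_1,\dots,y_n)=\sum_iQ_i^{-1/2}y_i$. Let $b_e\in W$ have components $b_{e,i}=Q_i^{1/2}\bar u_{e,i}$ for $i\in e$, and zero elsewhere. Then $\|b_e\|\le1$ and $Tb_e=a_e/\max(1,\ell_e)$. Consider
$$G=\frac1\kappa\Big(Q+\sum_e\theta_eb_eb_e^T\Big).$$
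By (i), the diagonal blocks of $G$ are identities. By Cauchy–Schwarz and (ii),
$$\|G-I\|_F^2\le\frac1{\kappa^2}\sum_{i\ne j}\Big(\sum_{e\ni i,j}\theta_e\Big)\sum_{e\ni i,j}\theta_e\|b_{e,i}\|^2\|b_{e,j}\|^2\le\frac1{\kappa^2}\sum_e\theta_e\le\frac h8.$$
Hence the eigenvectors of $G$ with eigenvalue below $1/2$ span a space $L$ of dimension at most $h/2$.

Let $\pi$ be the orthogonal projection of $X$ onto $Z=T(L)$, and let $\pi'=I-\pi$. The map $\pi'T$ vanishes on $L$, and the projection onto $L^\perp$ is $\preceq2G$. Moreover, $\operatorname{tr}(TQT^T)=\sum_i\dim V_i$ and $\|Tb_e\|\le1$. Thus
$$\|\pi'T\|_F^2\le2\operatorname{tr}(TGT^T)\le\frac2\kappa(N+\kappa N)\le4N.$$
Take an orthonormal basis of $W$ made of bases of the summands, and let $Y$ be its image under $\pi'T$. By (2), $\psi(Y)=O(h\lambda)$.

If $e$ is short, then $a_e=Tb_e$, and $b_e$ has at most $rd$ nonzero coordinates. So $\pi'a_e\in\sqrt{rd}\operatorname{aconv}Y$, and
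$$A_{\rm short}\subseteq(1+\sqrt{rd})\operatorname{aconv}(\pi A\cup Y).$$
The vectors $\pi a_e$ have norm at most one and come from an $r$-system in $Z$ with subspaces $\pi V_i$. Hence $\psi(\pi A)\le f(h/2)$. By (1) and Property 1, $\psi(A_{\rm short})\le f(h/2)+O(h\lambda)$. Adding the bound for the long edges gives (3). ∎

To turn Lemma 5 into a selection theorem, we use two known facts. Unit vectors $a_j\in\mathbb{R}^D$ form a *John family* if there are $c_j>0$ with $\sum_j c_ja_j=0$ and $\sum_j c_ja_ja_j^T=I$. Taking traces shows that $\sum_jc_j=D$.

**Property 2 ([23]):** Every convex body in $\mathbb{R}^D$ has an invertible affine image that contains the unit ball and has a finite John family on its boundary.

**Property 3 ([10, Theorem 3.1]):** There is an absolute constant $c_0$ such that every John family admits weights $w_j\ge0$, at most $c_0D$ of them nonzero, with $\sum w_j=D$, $\sum w_ja_j=0$ and $\sum w_ja_ja_j^T\succeq I/2$.

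Property 3 is the cited theorem with summands $a_ja_j^T$, constraint columns $(a_j,1)$ and error $1/2$. The following consequence is not new. It is the enclosing-simplex argument used in [11], and we include it because we need the bound in this normalization.

**Lemma 6:** For every John family, at most $2D$ of the half-spaces $\{y:\langle a_j,y\rangle\le1\}$ have an intersection of volume at most $C_0^D$, where $C_0$ is an absolute constant.

**Proof:** Take the weights of Property 3. The Cauchy–Binet expansion of $\det\sum w_ja_ja_j^T\ge2^{-D}$ has at most $2^{c_0D}$ nonzero terms. A determinant of unit vectors has absolute value at most one. Hence some set $B$ of $D$ indices satisfies
$$|\det(a_j)_{j\in B}|\prod_{j\in B}w_j\ \ge\ \big(\det(a_j)_{j\in B}\big)^2\prod_{j\in B}w_j\ \ge\ 2^{-(c_0+1)D}.$$
Replace the weights outside $B$ by nonnegative weights of minimum total that give the same vector $\sum_{j\notin B}w_ja_j$. A basic optimal solution of this linear program has at most $D$ nonzero entries. We now have at most $2D$ positive weights, with $\sum w_ja_j=0$ and $\sum w_j\le D$. Select the corresponding half-spaces.

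On their intersection, the numbers $w_j(1-\langle a_j,y\rangle)$ are nonnegative and sum to at most $D$. Those with $j\in B$ therefore range within a simplex of volume $D^D/D!\le3^D$. Changing variables proves the lemma with $C_0=3\cdot2^{c_0+1}$. ∎

**Theorem 7:** For every $q$ there is a constant $C(q)$ with the following property. Let $S$ be a finite set of closed convex $q$-local measurements in $\mathbb{R}^D$ with $0<\operatorname{vol}\mu(S)<\infty$. Then some $S'\subseteq S$ with $|S'|\le2D$ satisfies
$$\operatorname{vol}\mu(S')\le C(q)^D\operatorname{vol}\mu(S).$$

**Proof:** Apply the affine map of Property 2 to $\mu(S)$ and to all the measurements. Volume ratios do not change. Each original coordinate becomes an affine function, with gradient $v_i$, say. For each $s$, let $W_s$ be the span of the at most $q$ gradients on which $s$ depends. Then $\mu_s$ contains the unit ball and is invariant under translations in $W_s^\perp$.

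Each vector $a_j$ of the John family lies on the boundary of some $\mu_s$. A supporting hyperplane of $\mu_s$ at $a_j$ also supports the ball, so $\mu_s\subseteq\{y:\langle a_j,y\rangle\le1\}$. Lemma 6 thus gives a set $S'$ with $|S'|\le2D$ and $\operatorname{vol}\mu(S')\le C_0^D$.

It remains to bound $\operatorname{vol}\mu(S)$ from below. Let $A$ be a union of finite $\frac12$-nets of the unit spheres of the spaces $W_s$. It is the set of vectors of a $q$-system with $V_i=\operatorname{span}v_i$, padded with zero subspaces if necessary. Lemma 5 with $h=N=D$ gives $\psi(A)\le c(q,1)D$. The Gaussian density is at most $(2\pi)^{-D/2}\le 2^{-D}$, so
$$P=\{y:|\langle a,y\rangle|\le1\text{ for all }a\in A\}$$
has volume at least $2^D\exp(-c(q,1)D)$.

If $y\in P/2$, its projection $y_s$ onto $W_s$ satisfies $\|y_s\|\le\frac12+\frac12\|y_s\|$. Hence $\|y_s\|\le1$ and $y\in\mu_s$. It follows that $P/2\subseteq\mu(S)$, and so $\operatorname{vol}\mu(S)\ge\exp(-c(q,1)D)$. ∎

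The number $2D=2dn$ cannot be reduced. The half-spaces that define a cube are $1$-local, and omitting any of them makes the volume infinite.

### D. Approximate cycles

Theorem 7 controls the uncertainty on average over directions. To control every direction, we need a substitute for the short cycles used in spanner constructions.

Fix an integer $k\ge1$. In a $2$-system in a normed space, call a sequence of distinct edges $e_1,\dots,e_{2j}$, with $1\le j\le k$, a *$\delta$-cycle* if
$$\|a_{e_1}-a_{e_2}+a_{e_3}-\dots-a_{e_{2j}}\|\le\delta.$$
We will show that $\delta$-cycles appear at almost the same density as ordinary cycles, for which the Moore bound is the following.

**Property 4 ([15], [24]):** A simple graph with $\nu$ vertices and no cycle of length at most $2k$ has at most $2\nu^{1+1/k}$ edges.

**Lemma 8:** Let $d,k\ge1$ and $0<\delta<1$. Consider a $2$-system with $n$ nodes in any normed space, with $\dim V_i\le d$ and $\|a_e\|\le1$ for all $e$. If it has no $\delta$-cycle, then it has at most $n^{1+1/k}\Lambda(n)$ edges, where
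$$\Lambda(n)=\exp\!\big(C(\log\log(n+15))^{d(k+1)+1}\big)=n^{o(1)}$$
and $C$ depends only on $d,k,\delta$.

If all components were bounded, we could round them to finite nets and apply Property 4. Most of the proof is devoted to finding a dense subsystem whose components are nearly bounded modulo a subspace of very small dimension.

**Proof:** Implied constants depend only on $d,k,\delta$.

*Step 1: A densest subgraph.* The vectors of edges on the same pair of nodes lie in the unit ball of a space of dimension at most $2d$, and they are more than $\delta$ apart. So there are at most $(1+2/\delta)^{2d}$ such edges. At the cost of this factor, we may assume that the graph is simple.

Let $m(U)$ be the number of edges inside a set $U$ of nodes. Since $\Lambda$ is increasing, it suffices to prove the bound for a set maximizing $m(U)/|U|^{1+1/k}$. Restrict the system to that set. From now on, let $n$ and $m$ be its numbers of nodes and edges, and let $\Delta=m/n$. Then
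$$m(U)\le\Delta|U|\,(|U|/n)^{1/k}\quad\text{for every }U.\tag{4}$$
Put $\sigma=\frac12(48d)^{-k}$. If $\Delta<1/\sigma$, we are done. So assume that $\Delta\ge1/\sigma$. Since the graph is simple, $n\ge1/\sigma$ as well.

To *split* a node is to replace it by copies with the same subspace and distribute its edges among them. Splitting preserves (4), with the same numbers $n$ and $\Delta$, because a set of copies spans no more edges than the set of their originals. Split the nodes so that all degrees are at most $\lceil\Delta\rceil\le2\Delta$. This requires at most $n+2m/\Delta=3n$ nodes.

*Step 2: Scaling.* Give each $V_i$ an inner product whose norm dominates $\|\cdot\|$. Apply Lemma 4 with $N=3dn$ and $\kappa=\Delta/(12d)\ge1$. By (iii), at most $m/4$ edges are long.

Let $y\in V_i$ with $|y|_i\le1$. Applying both sides of (i) to $Q_iy/\kappa$ gives
$$y=\frac{Q_iy}{\kappa}+\frac1\kappa\sum_{e\ni i}\theta_e\langle\bar u_{e,i},Q_iy\rangle\,\bar u_{e,i}.$$
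By (i) we have $Q_i\preceq\kappa I$, so the first term has norm at most $\kappa^{-1/2}\le1$. Since $|\bar u_{e,i}|_i\le1$, each coefficient in the sum has absolute value at most one. Thus every seminorm $p\le\|\cdot\|$ satisfies
$$p(y)\le1+\frac1\kappa\sum_{e\ni i}p(\bar u_{e,i})\qquad\text{whenever }|y|_i\le1.\tag{5}$$

*Step 3: Cells and pruning.* Set
$$t=k\lceil\log_2\log_2n\rceil,\qquad\beta=\frac1{192dt},\qquad J=(5/\beta)^d,\qquad\eta=\frac{\sigma}{288dJ}.$$
Partition the unit ball of each $(V_i,|\cdot|_i)$ into at most $J$ *cells* of $|\cdot|_i$-diameter at most $\beta$. In the *cell graph*, an edge $e$ with nodes $i,j$ joins the cells containing $\bar u_{e,i}$ and $\bar u_{e,j}$. This graph has at most $3nJ$ vertices. It arises by further splitting, so it satisfies (4).

Apply the following rules, one application at a time, until neither deletes anything.

(a) If a cell has fewer than $\eta\Delta$ remaining edges, delete them.

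(b) If a node has lost more than $\kappa/2$ edges, delete its remaining edges.

Rule (a) deletes at most $3nJ\eta\Delta=\sigma m/(96d)$ edges in total. We claim that rule (b) is used at fewer than $s=\lceil\sigma n\rceil$ nodes. Note that $s\le2\sigma n$.

Suppose otherwise, and let $U$ consist of the first $s$ such nodes. Count the pairs $(i,e)$ in which $i\in U$ and $i$ lost $e$ before rule (b) was used at $i$. There are more than $s\kappa/2$ pairs. Edges deleted by (a) account for at most $\sigma m/(48d)\le s\kappa/4$ of them. Every other counted edge was deleted by (b) at its other node, which also belongs to $U$, and so it is counted once. By (4), there are at most $\Delta s(2\sigma)^{1/k}=s\kappa/4$ such edges. This is a contradiction.

Hence rule (b) deletes at most $2\sigma m$ edges, and fewer than $m/4$ edges are deleted altogether. Call a node or cell *live* if it has a surviving edge. Each live cell has at least $\eta\Delta$ surviving edges, and each live node has lost at most $\kappa/2$ edges.

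*Step 4: A few centers.* Fix a live cell. Let $b_jn$ be the number of cells within distance $j$ of it in the surviving cell graph. All surviving edges at these cells lie within the next ball. So (4) gives
$$\tfrac12\eta\Delta\,b_jn\le\Delta n\,b_{j+1}^{1+1/k}.$$
With $b=(\eta/2)^k$, this reads $(b_{j+1}/b)^{1+1/k}\ge b_j/b$. Since $b_0/b\ge1/n$ and $(1+1/k)^t\ge\log_2n$, we obtain $b_t\ge b/2$.

Choose a maximal family of disjoint balls of radius $t$ centered at live cells. It has at most $6J/b$ members, and every live cell is within distance $2t$ of a center. Let $Z$ be the sum of the spaces $V_i$ over the nodes that contain a center. Then
$$R:=\dim Z\le6dJ/b=O(t^{d(k+1)}).$$

*Step 5: Components are small modulo $Z$.* Let $p(y)=\min_{z\in Z}\|y-z\|$. Let $\rho$ be the maximum of $p(y)$ over all live nodes $i$ and all $y\in V_i$ with $|y|_i\le1$. This maximum is finite.

Take a surviving edge $e$ and a node $i\in e$. Follow a path of length at most $2t$ from the cell of $\bar u_{e,i}$ to a center. Passing between two vectors in the same live cell changes $p$ by at most $\beta\rho$. Passing between the two scaled components of an edge changes $p$ by at most one, because their sum has norm at most one. At the center, $p$ is zero. Therefore
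$$p(\bar u_{e,i})\le2t(1+\beta\rho).$$

A live node has at most $2\Delta$ surviving edges. It has at most $\kappa/2$ deleted edges, and their scaled components at that node satisfy $p\le\rho$. Substituting into (5) yields
$$\rho\le1+48dt(1+\beta\rho)+\frac\rho2=1+48dt+\frac{3\rho}4.$$
Thus $\rho\le\rho_0:=196dt$.

*Step 6: Rounding.* At least $m/2$ edges are both short and surviving. For these edges, $u_{e,i}=\bar u_{e,i}$, so $p(u_{e,i})\le\rho_0$. Put $\zeta=\delta/(6k)$ and $M=7\rho_0/\zeta$.

For each node $i$, choose a $\zeta$-net of $\{y\in V_i:p(y)\le\rho_0\}$ with respect to $p$, with at most $M^d$ points. Replace each net point by a vector of norm at most $\rho_0$ that is congruent to it modulo $Z$. Call these vectors the *ports* of $i$, and regard ports of different nodes as distinct vertices.

Each short surviving edge now has ports $w_e,w_e'$ at its two nodes and a vector $z_e\in Z$ such that $\|a_e-w_e-w_e'-z_e\|\le2\zeta$. It follows that $\|z_e\|\le3\rho_0$. The ball of that radius in $Z$ has a $\zeta$-net with at most $M^R$ points. Hence, for a single $z\in Z$, at least $m/(2M^R)$ edges satisfy
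$$\|a_e-w_e-w_e'-z\|\le3\zeta.$$

These edges form a simple graph on at most $3nM^d$ ports. Take a bipartite subgraph containing at least half of them. In the alternating sum around a cycle of length $2j\le2k$, every port cancels and so does $z$. What remains has norm at most $6k\zeta=\delta$. Since there is no $\delta$-cycle, no such cycle exists, and Property 4 gives
$$\frac m{4M^R}\le2(3nM^d)^{1+1/k}.$$
So $m\le72M^{R+2d}n^{1+1/k}$. As $M=O(t)$, $R=O(t^{d(k+1)})$ and $t=O(\log\log n)$, the lemma follows. ∎

### E. A greedy algorithm with stretch $2k-1+\varepsilon$

We can now follow the greedy construction of [15], with $\delta$-cycles in place of cycles.

**Theorem 9:** Fix integers $d,k\ge1$ and $0<\varepsilon\le1$. Let $S$ be a finite set of measurements on $n\ge2$ nodes, all pairwise and symmetric about the same point $x$. Then there is a set $S'\subseteq S$ of stretch at most $2k-1+\varepsilon$ with
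$$|S'|\le n^{1+1/k}\Lambda(n)=n^{1+1/k+o(1)},$$
where the constant in $\Lambda$ depends only on $d,k,\varepsilon$. For rational data, $S'$ can be found in polynomial time.

**Proof:** Assume that $x=0$. Let $A=\bigcup_sA_s$ and $K=\operatorname{aconv}A$. The set $K$ is the unit ball of a norm on the span of $A$. Extend this norm to $\mathbb{R}^D$. The vectors of $A$ then have norm at most one, and they form a $2$-system in which $V_i$ is the coordinate space of node $i$.

Put $\delta=\varepsilon/(2k)$. Start with $H=\emptyset$, scan $A$ in any order, and add each vector to $H$ unless this creates a $\delta$-cycle. By Lemma 8, $|H|\le n^{1+1/k}\Lambda(n)$. For each $a\in H$, place in $S'$ one measurement $s$ with $a\in A_s$.

A rejected vector is within distance $\delta$ of a signed sum of at most $2k-1$ members of $H$. Hence
$$K\subseteq(2k-1)\operatorname{aconv}H+\delta K.$$
Let $y\in\mu(S')$, and let $\tau=\max_{a\in A}|\langle a,y\rangle|$. The inclusion gives $\tau\le2k-1+\delta\tau$. Thus $\tau\le(2k-1)/(1-\delta)\le2k-1+\varepsilon$, which means that $y\in(2k-1+\varepsilon)\mu(S)$.

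**Running Time:** The algorithm examines $O(|A|^{2k})$ signed sums. Testing whether one of them lies in $\delta K$ is a linear program. The total time is therefore polynomial for fixed $k$. The scaling in Lemma 4 is needed only for the analysis. ∎

## III. AN APPLICATION: SELECTING MEASUREMENTS BEFORE READING THEM

To save energy, the network must choose its measurements in advance. Suppose that measurement $s$ returns $z_s=L_sx+\xi_s$. Here $x$ is the unknown state, $L_s$ is a known linear map involving at most two nodes, and the error $\xi_s$ lies in a known full-dimensional polytope $B_s=-B_s$.

This model is exact for relative position measurements with direction-dependent error bounds. It also describes ranges, bearings and image measurements after linearization about an estimate of the network state. In the latter case, our guarantee applies to the linearized model.

Let $\Pi$ be a linear map onto $\mathbb{R}^j$, such as the position of one target or the relative position of two nodes. Given readings $z$, the selected measurements confine the state to
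$$\Omega(S',z)=\{y:z_s-L_sy\in B_s\text{ for all }s\in S'\}.$$
Define the worst-case error by $\operatorname{Err}_\Pi(S')=\sup_z\operatorname{vol}_j\Pi\,\Omega(S',z)$.

**Corollary 10:** In this linear model, fix $d,k,\varepsilon$ as in Theorem 9. There is a set $S'$ of at most $n^{1+1/k+o(1)}$ measurements, depending only on the $L_s$ and $B_s$, such that for every $j$ and every $\Pi$,
$$\operatorname{Err}_\Pi(S')\le(2k-1+\varepsilon)^j\operatorname{Err}_\Pi(S).$$

**Proof:** Apply Theorem 9 to the sets $\mu_s=L_s^{-1}B_s$. For any readings, $\Omega=\Omega(S',z)$ satisfies
$$\tfrac12(\Omega-\Omega)\subseteq\mu(S')\subseteq(2k-1+\varepsilon)\,\Omega(S,0).$$
By the Brunn–Minkowski inequality, $\operatorname{vol}_j\Pi\Omega\le\operatorname{vol}_j\frac12(\Pi\Omega-\Pi\Omega)$. ∎

For example, take a planar network and $k=2$. A single set of $n^{3/2+o(1)}$ measurements gives every node, and every relative position, a worst-case area at most $9.1$ times that obtained from all measurements.

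## IV. EXTENSIONS AND LOWER BOUNDS

### A. Asymmetric measurements

Exact symmetry is not essential. Suppose that each $\mu_s$ is a polyhedral constraint on two nodes, contains $x$ in its interior, and satisfies $x-\mu_s\subseteq\alpha(\mu_s-x)$ for some $\alpha\ge1$. The symmetric set $M_s=(\mu_s-x)\cap(x-\mu_s)$ then satisfies $M_s\subseteq\mu_s-x\subseteq\alpha M_s$. Applying Theorem 9 to the sets $M_s$ gives stretch $\alpha(2k-1+\varepsilon)$ with the same number of measurements.

### B. Limits of the tradeoff

The next proposition addresses the size bound, the symmetry assumption and the restriction to pairs. All three examples have $d=1$ and $x=0$.

**Proposition 11:**

(i) For a graph of girth at least $2k+2$, with a measurement $|y_i-y_j|\le1$ on each edge, every proper subset has stretch at least $2k+1$.

(ii) There are $\lfloor n^2/4\rfloor$ one-sided pairwise measurements of which no proper subset has finite stretch.

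(iii) For each fixed $g\ge1$, there are $\Omega(n^{1+1/(2g+1)})$ measurements of the form $|y_i+y_j+y_l|\le1$ of which every proper subset has stretch at least $3\cdot2^g$.

**Proof:** (i) Omit an edge $ij$. Let $y_v$ be the distance from $i$ to $v$ in the remaining graph, truncated at $2k+1$. All remaining constraints hold, and $y_j-y_i=2k+1$.

(ii) Divide the nodes into two nearly equal parts, and take $y_i-y_j\le1$ for all $i$ in the first part and $j$ in the second. Omit the constraint for $(i,j)$. Assign $M$ to $i$ and to all of the second part except $j$, and assign $-M$ to the other nodes. All remaining constraints hold for every $M>0$, while $y_i-y_j=2M$.

(iii) Choose each triple independently with probability $cn^{-2+1/(2g+1)}$, for a small constant $c>0$. Delete one triple from every Berge cycle of length between $2$ and $2g+2$. The expected number of cycles of length $l$ is $O(c^ln^{l/(2g+1)})$, so for some outcome $\Omega(n^{1+1/(2g+1)})$ triples remain. These are the measurements.

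Omit a triple $e$. Assign $2^g(-1/2)^j$ to the nodes at distance $j\le g$ from $e$, and zero to all others. Consider another triple whose nearest node is at distance $j\le g$. Its other two nodes are at distance $j+1$, since otherwise there would be a cycle of length at most $2j+2$. Its sum is therefore zero if $j<g$ and $\pm1$ if $j=g$. More distant triples have sum zero, and the sum on $e$ is $3\cdot2^g$. ∎

Graphs of girth at least $2k+2$ with $\Omega(n^{1+1/k})$ edges exist for $k=1,2,3,5$, and Erdős conjectured that they exist for every $k$ (see [24]). By (i), the exponent in Theorem 9 is optimal whenever they do. Part (iii) shows that, for measurements on three nodes, a budget of $n^{1+1/k+o(1)}$ forces a stretch exponential in $k$. Theorem 7, in contrast, allows both asymmetry and any bounded number of nodes per measurement.

## V. CONCLUDING REMARKS

We studied sensor selection when the sensors must be localized together with the targets. For convex measurements on boundedly many coordinates, $2dn$ measurements determine a finite positive joint volume up to a constant factor per node. For symmetric polyhedral pairwise measurements and fixed $d$, $k$ and $\varepsilon$, a set of $n^{1+1/k+o(1)}$ measurements determines the region up to a factor $2k-1+\varepsilon$ in every direction. Both proofs rest on one observation: after each node is rescaled and a sparse exceptional structure is set aside, large cancellations are confined to a subspace of small dimension.

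Several questions remain. The constant $C(q)$ from our induction grows rapidly with $q$, and we have not given an efficient algorithm for Theorem 7. We do not know whether the factor $\Lambda(n)$ in Theorem 9 can be replaced by a constant. It is also open whether symmetric measurements on three or more nodes always admit a selection of size $n^{1+1/k+o(1)}$ whose stretch is independent of $n$.

## REFERENCES

[1] V. Isler and R. Bajcsy, "The sensor selection problem for bounded uncertainty sensing models," *IEEE Trans. Autom. Sci. Eng.*, vol. 3, no. 4, 2006.

[2] V. Isler and M. Magdon-Ismail, "Sensor selection in arbitrary dimensions," *IEEE Trans. Autom. Sci. Eng.*, vol. 5, 2008.

[3] P. Tokekar and V. Isler, "Sensor placement and selection for bearing sensors with bounded uncertainty," in *Proc. ICRA*, 2013.

[4] C. J. Taylor and J. Spletzer, "A bounded uncertainty approach to cooperative localization using relative bearing constraints," in *Proc. IROS*, 2007.

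[5] A. I. Mourikis and S. I. Roumeliotis, "Optimal sensor scheduling for resource-constrained localization of mobile robot formations," *IEEE Trans. Robot.*, vol. 22, 2006.

[6] K. Khosoussi, M. Giamou, G. S. Sukhatme, S. Huang, G. Dissanayake, and J. P. How, "Reliable graphs for SLAM," *Int. J. Robot. Res.*, vol. 38, 2019.

[7] I. Bárány, M. Katchalski, and J. Pach, "Quantitative Helly-type theorems," *Proc. Amer. Math. Soc.*, vol. 86, 1982.

[8] M. Naszódi, "Proof of a conjecture of Bárány, Katchalski and Pach," *Discrete Comput. Geom.*, vol. 55, 2016.

[9] S. Brazitikos, "Brascamp–Lieb inequality and quantitative versions of Helly's theorem," *Mathematika*, vol. 63, 2017.

[10] O. Friedland, "Variational sparsification, functional Helly theorems, and distance to the cube," arXiv:2610.36917, 2026.

[11] J. Chang, "Beyond solution scores: formally verified mathematics from records of unsuccessful AI searches," arXiv:2612.35106, 2026.

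[12] B. Carl and A. Pajor, "Gelfand numbers of operators with values in a Hilbert space," *Invent. Math.*, vol. 94, 1988.

[13] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.

[14] A. Barvinok, "Thrifty approximations of convex bodies by polytopes," *Int. Math. Res. Not.*, 2014.

[15] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, vol. 9, 1993.

[16] J. Hansen and R. Ghrist, "Toward a spectral theory of cellular sheaves," *J. Appl. Comput. Topol.*, vol. 3, 2019.

[17] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[18] Y. Chen, S. Khanna, and H. Li, "On weighted graph sparsification by linear sketching," in *Proc. FOCS*, 2022.

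[19] B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff, "Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes," in *Proc. STOC*, 2011.

[20] Z. Dvir, A. Garg, R. Oliveira, and J. Solymosi, "Rank bounds for design matrices with block entries and geometric applications," *Discrete Analysis*, 2018.

[21] I. Tomon, "Robust (rainbow) subdivisions and simplicial cycles," *Advances in Combinatorics*, 2024.

[22] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[23] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, Interscience, 1948.

[24] Z. Füredi and M. Simonovits, "The history of degenerate (bipartite) extremal graph problems," in *Erdős Centennial*, Springer, 2013.
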